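# Error analysis for nodal state constraints on curved sets and randomly displaced meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad Ali, Deckelnick and Hinze proved that discrete global minima of a planar semilinear control problem converge with order almost one, provided that the set $K$ carrying the state constraints is a union of triangles. We study a smoothly bounded $K$, which no mesh can resolve. We assume a one-sided $C^3$ bound, a bounded target and no control constraints. The solution is assumed to satisfy their global optimality condition strictly, to meet the bound transversally on $\partial K$, and to have a multiplier that charges $\partial K$. The mesh is an arbitrary quasi-uniform one, displaced near $K$ by a small random rigid motion.

If the bound is imposed at the nodes in $K$, the root mean square control error is at least $ch^{3/4}$ and is $o(h^{2/3})$. It is $O(h^{3/4})$ if and only if the multiplier has a density in $L^{5/4}(\partial K)$, which holds when there are finitely many contact arcs. If the bound is imposed at all vertices of triangles meeting $K$, as in their scheme, there are meshes of the square for which the order is exactly $1/2$.

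## 1 Introduction

We study finite element approximations of the control problem

$$
(\mathbb P)\qquad \min_{u\in L^2(\Omega)} J(u):=\frac12\|y-y_0\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega)}
$$

subject to

$$
-\Delta y+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad y\le y_b\ \text{ in }K\subset\Omega .
$$

Ahmad Ali, Deckelnick and Hinze [1] showed that a stationary point is a global minimum if its adjoint state is small in a certain $L^q$ norm. In [2] they proved the error bound $O(h^{1-\varepsilon})$ for such minima. Their scheme is defined for every compact $K$, but the error analysis assumes that $K$ is a union of triangles. This excludes a disc. What is the order of convergence for a curved set?

We answer this for meshes in generic position relative to $K$, when the contact on $\partial K$ is transversal. If the constraint is imposed at the nodes in $K$, the answer is the same for all quasi-uniform meshes, structured or not. In the mean, the order is never better than $3/4$, and we characterize the problems with error $O(h^{3/4})$. The scheme of [1, 2] also constrains a layer of nodes outside $K$. We show that this layer can lower the order to $1/2$.

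The following heuristic explains the exponents. Let $m$ be the density of the multiplier on $\partial K$. Along an arc of length $L$, the closest node typically has distance $\delta=h^2/L$ from $\partial K$. Between two such nodes the state bulges by $mL^3$, like a loaded plate. Equating the two lengths suggests a squared error of size $\int\delta m\,ds=h^{3/2}\int m^{5/4}ds$.

The paper is arranged as follows. In §2 we state the assumptions, study the multiplier and introduce the discretization. The main results are stated and proved in §3. In §4 we give two examples, one of which shows that the worst-case exponent $2/3$ cannot be raised.

We first comment on related work. Convergence without rates is proved in [5]. Control errors of order almost one in the plane are obtained in [6, 7, 12] for linear equations and in [2, 13] for semilinear ones. In semi-infinite programming, Still [16] showed that the rate depends on whether the grid includes boundary points of the index set in a suitable way. This is the closest precedent for the loss of order, but it concerns finitely many variables. We know of no earlier two-sided estimate for $(\mathbb P)$ on unfitted, unstructured meshes, even for $\phi=0$.

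Two of our tools have classical origins. The use of logarithmic potentials for biharmonic obstacle problems goes back to Frehse [8] and Caffarelli and Friedman [4], and for thin obstacles to Schild [15]. Averaging point counts over rigid motions by Fourier analysis goes back to Kendall [11] and is standard in discrepancy theory [3].

## 2 Problem Setting and discretization

### 2.1 Assumptions

- $\Omega\subset\mathbb R^2$ is a bounded convex polygon.
- $K\subset\Omega$ is the compact set enclosed by a $C^\infty$ Jordan curve $\Gamma$.
- $y_b\in C^3(\bar\Omega)$, $y_0\in L^\infty(\Omega)$ and $\alpha>0$.
- $\phi\in C^2(\mathbb R)$ is nondecreasing, and $|\phi''|\le M(\phi')^{1/r}$ for some $r>1$, $M>0$. We put $q=(3r-2)/(r-1)$.

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm. Let $\gamma$ parametrize $\Gamma$ by arc length, and let $n$ be the normal pointing into $K$. In a collar $|t|\le t_0$ we use the coordinates $x=\gamma(s)+tn(s)$, and we identify $\Gamma$ with $\mathbb R/|\Gamma|\mathbb Z$. Put

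$$
I(z,\ell)=[z-\ell,z+\ell]\subset\Gamma,\qquad Q(z,\ell)=\{|s-z|<\ell,\ |t|<\ell\}.
$$

We fix an open set $\Omega_0\Subset\Omega$ containing $K$ and the collar.

### 2.2 The State Equation

The control-to-state map $\mathcal G:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)$ is Lipschitz on bounded sets [2, §2.2]. Let $\eta=\eta(\alpha,r)$ be the explicit threshold of [1, 2]. We use only the following property, see [1, (3.11)] and [2, proof of Theorem 3.1]. For $u_1,u_2\in L^2(\Omega)$, $y_i=\mathcal G(u_i)$ and $p\in L^q(\Omega)$,

$$
\Big|\int_\Omega p\,\big[\phi(y_2)-\phi(y_1)-\phi'(y_1)(y_2-y_1)\big]\Big|
\le\frac{\|p\|_{L^q}}{2\eta}\big(\|y_2-y_1\|^2+\alpha\|u_2-u_1\|^2\big).\tag{2.1}
$$

The same inequality holds for the finite element states defined below.

### 2.3 The Optimal Control Problem $(\mathbb P)$

**Assumption 1.** There are $\bar u$, $\bar y=\mathcal G(\bar u)$, $\bar p=-\alpha\bar u$ and a finite measure $\bar\mu\ge0$ on $K$ with the following properties. The function $f:=y_b-\bar y$ is nonnegative on $K$ and vanishes on $\operatorname{supp}\bar\mu$. Moreover,

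$$
\int_\Omega\bar p\,(-\Delta v+\phi'(\bar y)v)=\int_\Omega(\bar y-y_0)v+\int v\,d\bar\mu\qquad\forall v\in H^2\cap H^1_0,\tag{2.2}
$$

and $\|\bar p\|_{L^q}<\kappa\eta$ for some $\kappa<1$.

Expand $J$, test (2.2) with $\mathcal G(u)-\bar y$ and apply (2.1). This gives

$$
J(u)-J(\bar u)+\int(\mathcal G(u)-\bar y)\,d\bar\mu\ge(1-\kappa)\frac\alpha2\|u-\bar u\|^2\qquad\forall u\in L^2(\Omega).\tag{2.3}
$$

In particular, $\bar u$ is the unique global minimum. Since $\bar p\in L^\tau(\Omega)$ for all $\tau<\infty$, we have $\bar y\in W^{2,\tau}_{loc}(\Omega)$ and $f\in C^1(\Omega)$.

**Assumption 2.** We have $\bar\mu(\Gamma)>0$, and $\nabla f\neq0$ at every zero of $f$ on $\Gamma$.

At such a zero, $\partial_sf=0$ and $\partial_tf>0$. After decreasing $t_0$, we may therefore assume that $f>0$ for $0<t\le t_0$. We write

$$
\mu=\bar\mu|_\Gamma,\qquad\Sigma=\operatorname{supp}\mu,\qquad F(s)=f(s,0).
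$$

Both assumptions are in force from now on.

**Proposition 2.1.**

(a) *We have $\mu=m\,ds$ with $m\in L^1(\Gamma)$, and $F\in W^{3,1}(\Gamma)$. The functions $F,F',F''$ vanish on $\Sigma$, and $F'''=0$ a.e. on $\Sigma$.*

(b) *If $m\in L^{5/4}(\Gamma)$, then $F'''\in L^{5/4}(\Gamma)$.*

(c) *If $\{F=0\}$ has finitely many components, then $m\in L^{5/4}(\Gamma)$.*

*Proof.* Since $\bar p=\alpha\Delta\bar y-\alpha\phi(\bar y)$, equation (2.2) gives $\alpha\Delta^2\bar y+\mu\in L^4$ in the collar. By interior regularity, $f$ differs there by a $C^3$ function from

$$
\frac1{8\pi\alpha}\int|x-x'|^2\ln|x-x'|\,d\mu(x').
$$

Near the diagonal, $|\gamma(s)-\gamma(s')|^2=(s-s')^2+(s-s')^4b(s,s')$ with $b$ smooth. Hence, in the sense of distributions,

$$
F''=V:=\frac{U}{4\pi\alpha}+V_0,\qquad U(s)=\int k(s-s')\,d\mu(s'),\qquad k(s)=\ln\Big|\sin\frac{\pi s}{|\Gamma|}\Big|,
$$

with $V_0\in C^1(\Gamma)$. The function $V$ is integrable and upper semicontinuous, with values in $[-\infty,\infty)$.

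Let $z\in\Sigma$. Then $F(z)=F'(z)=0$, so

$$
0\le\frac{F(z+\ell)}{\ell^2}=\int_0^1(1-\theta)V(z+\theta\ell)\,d\theta .\tag{2.4}
$$

Upper semicontinuity gives $V(z)\ge0$. Thus $U(z)$ is finite, $\mu$ has no atoms, and $\Sigma$ has no isolated points. Distinguishing the cases $|z-s'|\ge2|\ell|$ and $|z-s'|<2|\ell|$, we find

$$
\int_0^1|k(z+\theta\ell-s')|\,d\theta\le c\,(1+|k(z-s')|).
$$

By dominated convergence, the quotient in (2.4) tends to $V(z)/2$ as $\ell\to0$. It vanishes along a sequence, because $z$ is not isolated. Hence $V=0$ on $\Sigma$.

Let $E$ be a component of $\Gamma\setminus\Sigma$. On $\bar E$ the function $U$ is finite, concave and upper semicontinuous, hence continuous. Both $V$ and $F'$ vanish at the ends of $E$. Subtract from $U/(4\pi\alpha)$ and $V_0$ their affine interpolants at these ends. We obtain $V=V_1+V_2$, where both terms vanish at the ends, $V_1\ge0$ is concave and $|V_2'|\le c$. Since $\int_EV=0$, we have $\int_EV_1\le c|E|^2$. By concavity,

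$$
\int_E|V_1'|=2\max_EV_1\le\frac4{|E|}\int_EV_1\le c|E|.
$$

Therefore the series $V=\sum_EV1_E$ converges in $W^{1,1}(\Gamma)$. This proves the assertions about $F$ in (a), and shows that $U'\in L^1$.

Up to a constant factor, $U'$ is the periodic Hilbert transform $\tilde\mu$ of $\mu$. Thus $\mu+i\tilde\mu$ is a finite measure whose negative Fourier coefficients vanish. By the theorem of F. and M. Riesz [10], it is absolutely continuous. This completes (a). Part (b) follows from the boundedness of the Hilbert transform on $L^{5/4}$.

For (c), suppose first that $F\equiv0$. Then $U\in C^1$, so $m\in L^2$. Otherwise consider a component of $\{F=0\}$ that is an arc, and rescale it to $[-1,1]$. There $V=0$ a.e., so $P(s)=\int_{-1}^1\ln|s-s'|\,m(s')\,ds'$ agrees a.e. with a function in $C^1[-1,1]$. Put $\check m(\theta)=m(\cos\theta)\sin\theta$ and recall that

$$
\ln|\cos\theta-\cos\theta'|=-\ln2-2\sum_{j\ge1}\frac{\cos j\theta\,\cos j\theta'}{j}.
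$$

Since $P(\cos\theta)\in H^1(0,\pi)$, the cosine coefficients of $\check m$ are square summable. Hölder's inequality gives

$$
\int_{-1}^1m^{5/4}ds=\int_0^\pi\check m^{5/4}\sin^{-1/4}\theta\,d\theta\le\|\check m\|_{L^2}^{5/4}\Big(\int_0^\pi\sin^{-2/3}\theta\,d\theta\Big)^{3/8}<\infty.\qquad\square
$$

By Taylor's formula, part (a) implies

$$
\max_{I(z,\ell)}F\le\ell^2\int_{I(z,\ell)}|F'''|\,ds\qquad(z\in\Sigma).\tag{2.5}
$$

### 2.4 Variational Discretization

Consider quasi-uniform triangulations of $\Omega$: each triangle contains a disc of radius $h/C$ and has diameter at most $Ch$. All estimates and limits in this subsection are uniform over the triangulations with a given $C$.

Let $X_{h0}\subset H_0^1(\Omega)$ be the space of linear finite elements, $R_h$ the Ritz projection and $\mathcal G_h(u)\in X_{h0}$ the Galerkin solution of the state equation. For $u$ in a bounded subset of $L^\tau(\Omega)$, $2\le\tau<\infty$, the error $d=\mathcal G(u)-\mathcal G_h(u)$ satisfies

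$$
\|d\|+h\|d\|_{L^\infty(\Omega)}\le ch^2,\qquad\|d\|_{L^\infty(\Omega_0)}\le c|\ln h|\,h^{2-2/\tau}.\tag{2.6}
$$

The first estimate is in [5]. The second holds for the Ritz projection by [14]. It transfers to $d$ by the discrete Sobolev inequality, because $\|\nabla(R_h\mathcal G(u)-\mathcal G_h(u))\|\le c\|d\|$.

The discrete problem is

$$
(\mathbb P_h)\qquad\min_{u\in L^2(\Omega)}J_h(u):=\frac12\|\mathcal G_h(u)-y_0\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad\mathcal G_h(u)\le y_b\ \text{ on }\mathcal N_h .
$$

We consider two choices of $\mathcal N_h$.

- The *inner rule* takes the nodes lying in $K$.
- The *outer rule* of [1, 2] takes the vertices of all triangles that meet $K$. It will not matter whether triangles are open or closed.

In both cases the Hausdorff distance between $\mathcal N_h$ and $K$ is $O(h)$. The next lemma adapts arguments from [1, §4].

**Lemma 2.2.** *For small $h$, problem $(\mathbb P_h)$ has a unique global minimum $\bar u_h$. Put $\bar y_h=\mathcal G_h(\bar u_h)$ and $\bar p_h=-\alpha\bar u_h$, and call $x\in\mathcal N_h$ active if $\bar y_h(x)=y_b(x)$. Then $\bar p_h\in X_{h0}$, and there is a measure $\bar\mu_h\ge0$ on the active nodes with*

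$$
\int_\Omega\nabla\bar p_h\cdot\nabla v_h+\phi'(\bar y_h)\bar p_hv_h=\int_\Omega(\bar y_h-y_0)v_h+\int v_h\,d\bar\mu_h\qquad\forall v_h\in X_{h0}.\tag{2.7}
$$

*The mass of $\bar\mu_h$ is bounded, and $\bar u_h\to\bar u$ in $L^\tau(\Omega)$ for all $\tau<\infty$.*

*Proof.* Choose $v_0\in C_c^\infty(\Omega)$ with $v_0\le y_b-2$ near $K$. For fixed $\theta\in(0,1)$, the control with state $(1-\theta)\bar y+\theta v_0$ is feasible for $(\mathbb P_h)$ when $h$ is small. Hence minimizers exist, and $\limsup J_h(\bar u_h)\le J(\bar u)$. By (2.6), every weak limit point of minimizers is feasible and optimal for $(\mathbb P)$, so it equals $\bar u$. Convergence of the optimal values gives strong convergence in $L^2$.

Minimizers lie in $X_{h0}$, where $\mathcal G_h$ is a diffeomorphism, and the constraints are affine in the state. Thus multipliers exist. Test (2.7) with $v_h=\bar y_h-R_hv_0$, which is at least $1$ at the active nodes. Since

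$$
\int_\Omega\nabla\bar p_h\cdot\nabla v_h=\int_\Omega\bar p_h\,(\bar u_h-\phi(\bar y_h)+\Delta v_0),
$$

the mass of $\bar\mu_h$ is bounded.

Next test (2.7) with $R_hv$, and use the standard bound $\|R_hv\|_{L^\infty}\le c\|\Delta v\|_{L^{\tau'}}$ for $v\in H^2\cap H^1_0$ and $\tau'>1$. By duality, $\bar p_h$ is bounded in every $L^\tau$, and interpolation gives the asserted convergence. In particular $\|\bar p_h\|_{L^q}<\kappa\eta$ for small $h$. Hence the discrete analogue of (2.3) holds, which proves uniqueness. $\square$

## 3 Error Analysis

Let $(\mathcal T_h)_{0<h\le h_0}$ be any quasi-uniform family. We displace it by a rigid motion $g(x)=O_\vartheta x+b$, where $O_\vartheta$ is the rotation by $\vartheta$. The pair $(\vartheta,b)$ is uniformly distributed in $\{|\vartheta|\le\vartheta_0,\ |b|\le\vartheta_0\}$.

More precisely, fix $\chi\in C^\infty_c(\Omega)$ with $\chi=1$ near $\bar\Omega_0$, and move each node $x$ to $x+\chi(x)(g(x)-x)$. Let $\vartheta_0>0$ be any sufficiently small number, independent of $h$. Then the piecewise linear displacement has Lipschitz constant at most $1/2$. The new triangulations are therefore quasi-uniform, uniformly in $g$, and they coincide with $g\mathcal T_h$ in $\Omega_0$.

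We solve $(\mathbb P_h)$ on the displaced mesh and put

$$
e_h=\|\bar u_h-\bar u\| .
$$

This is a Borel function of $g$, since it is continuous on each of the finitely many sets where the indices of the constrained nodes are fixed. We write $\Pr$ and $\mathbb E$ for probability and mean. Constants may depend on the data, on $C$ and on $\vartheta_0$, but not on $h$ or $g$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold and use the inner rule. For every quasi-uniform family the following statements hold as $h\to0$.*

(a) *We have $\mathbb E\,e_h^2\ge ch^{3/2}$ with $c>0$, and $\mathbb E\,e_h^2=o(h^{4/3})$. Moreover,*

$$
\Pr\big(e_h+h\le\varepsilon h^{3/4}\big)\le c\,\varepsilon^{1/3}\qquad\text{for all }\varepsilon>0 .
$$

(b) *If $m\in L^{5/4}(\Gamma)$, in particular if the contact set on $\Gamma$ has finitely many components, then*

$$
c\,h^{3/4}\le(\mathbb E\,e_h^2)^{1/2}\le c'\,h^{3/4}.
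$$

*In this case, for almost every $g$, we have $\ln e_h/\ln h\to3/4$ along $h=2^{-j}$.*

(c) *If $m\notin L^{5/4}(\Gamma)$, then $h^{-3/2}\,\mathbb E\,e_h^2\to\infty$.*

**Theorem 3.2.** *Let Assumptions 1 and 2 hold and use the outer rule. Then $e_h\le ch^{1/2}$ for all $g$ and small $h$. For $\Omega=(0,1)^2$ there is a quasi-uniform family with $h=1/N$, independent of $K$ and of the other data, for which $\mathbb E\,e_h^2\ge ch$ with $c>0$ for small $h$.*

We prepare the proofs with four lemmas. Put

$$
y^h=\mathcal G(\bar u_h),\qquad w=y^h-\bar y,\qquad f^h=y_b-y^h=f-w .
$$

Then $\|w\|_{H^2(\Omega)}\le ce_h$. By Lemma 2.2 and interior regularity, $w\to0$ in $C^1(\bar\Omega_0)$. By (2.6),

$$
f^h\ge-ch^{7/4}\ \text{ on }\mathcal N_h,\qquad|f^h|\le ch^{7/4}\ \text{ at active nodes}.\tag{3.1}
$$

On $Q(z,\ell)$, the function $w$ differs from an affine function of $(s,t)$ by at most $c\ell\|w\|_{H^2(Q(z,\ell))}$. Hence, for $z-\ell\le s^-\le s\le s^+\le z+\ell$,

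$$
w(s,0)\le\max_\pm w(s^\pm,0)+c\,\ell\,\|w\|_{H^2(Q(z,\ell))}.\tag{3.2}
$$

**Lemma 3.3.** *For either rule, all $v\in H^2\cap H^1_0$ and all $\varepsilon>0$,*

$$
\Big|\int v\,d(\bar\mu-\bar\mu_h)\Big|\le c\,(e_h+h)\|v\|_{H^2},\tag{3.3}
$$

$$
(1-\kappa)\alpha\,e_h^2\le\int w\,d(\bar\mu-\bar\mu_h)+c_\varepsilon h^{2-\varepsilon}.\tag{3.4}
$$

*Proof.* Subtract (2.7) with $v_h=R_hv$ from (2.2), noting that $\int\nabla\bar p_h\cdot\nabla R_hv=-\int\bar p_h\Delta v$. Then (3.3) follows from

$$
\|\bar p-\bar p_h\|=\alpha e_h,\qquad\|\bar y-\bar y_h\|_{L^\infty}\le c(e_h+h),\qquad\|v-R_hv\|_{L^\infty}\le ch\|v\|_{H^2}.
$$

Estimate (3.4) is a variant of the argument in [2]. Add (2.3) with $u=\bar u_h$ to its discrete analogue with $u=\bar u$:

$$
(1-\kappa)\alpha e_h^2\le(J-J_h)(\bar u_h)+(J_h-J)(\bar u)+\int w\,d\bar\mu+\int(\mathcal G_h(\bar u)-\bar y_h)\,d\bar\mu_h .
$$

By (2.6), the first two terms are $O(h^2)$ and the last integrand is $-w+O(h^{2-\varepsilon})$. $\square$

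The next lemma contains all the probabilistic information that we need. It requires no lattice structure.

**Lemma 3.4.** *Let $\mathcal X\subset\bar\Omega$ be $H/C_1$-separated and $C_1H$-dense in $\Omega$, with $H\le1$. For every Borel set $S$,*

$$
\Pr(g\mathcal X\cap S\ne\emptyset)\le c\,|S|\,H^{-2}.\tag{3.5}
$$

*There is $L_0>0$ such that every strip $S=\{s_1<s<s_1+L,\ t_1<t<t_1+\delta\}$ in the collar with $\delta\le L\le L_0$ satisfies*

$$
\Pr(g\mathcal X\cap S=\emptyset)\le c\,\frac{H^2}{L\delta}.\tag{3.6}
$$

*Proof.* There are at most $cH^{-2}$ points, and each displaced point has a bounded probability density. This gives (3.5).

For (3.6), let $C_x$ be the Voronoi cell of $x\in\mathcal X$ in $\Omega$, and define the signed measure $\sigma$ by

$$
\int v\,d\sigma=\sum_{x\in\mathcal X}|C_x|\,v(x)-\int_\Omega v .
$$

We claim that

$$
\int_{|\xi|\le\lambda}|\hat\sigma(\xi)|^2d\xi\le c\lambda^2H^2\qquad\text{for all }\lambda>0.\tag{3.7}
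$$

Take a smooth, compactly supported mollifier $\omega$ of width $1/\lambda$ with $|\hat\omega|\ge1/2$ for $|\xi|\le\lambda$. It suffices to bound $\|\omega*\sigma\|^2_{L^2(\mathbb R^2)}$. If $\lambda H\ge1$, the translates $\omega(\cdot-x)$ have bounded overlap, which gives the bound $c\lambda^2\sum|C_x|^2+c\le c\lambda^2H^2$. If $\lambda H<1$, the mean value theorem on each cell gives

$$
|\omega*\sigma(x)|\le cH\lambda^3\,|\Omega\cap B(x,c/\lambda)|,
$$

and Young's convolution inequality yields (3.7).

Now put $\xi_\vartheta=(\cos\vartheta,\sin\vartheta)$ and $\Psi(\vartheta,s)=\xi_\vartheta\cdot(\gamma(s)+tn(s))$. If $a$ is supported in $[s_1,s_1+L]$ and $\|a\|_{L^\infty}+\|a'\|_{L^1}\le1$, then, uniformly in $t$,

$$
\int_0^{2\pi}\Big|\int a(s)\,e^{-i\lambda\Psi(\vartheta,s)}ds\Big|^2d\vartheta\le c\,\frac L\lambda.\tag{3.8}
$$

To see this, divide the circle of directions into four quarters, centred at the tangent and normal directions at $s_1$, and take $L_0$ small. On the tangential quarters $|\partial_s\Psi|\ge c$. Integration by parts bounds the inner integral by $c\min(L,1/\lambda)$. On the normal quarters $|\partial_\vartheta\partial_s\Psi|\ge c$. There we use Hörmander's theorem [9]: an oscillatory integral operator with such a phase has $L^2$ operator norm at most $c\lambda^{-1/2}$. Since $\|a\|^2_{L^2}\le L$, this proves (3.8).

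Let $\psi=\beta((s-s_1)/L)\,\beta((t-t_1)/\delta)$, with a fixed nonzero $0\le\beta\in C_c^\infty(0,1)$. Apply (3.8) and Minkowski's inequality in $t$, first to $\psi$ and then to $\delta\nabla\psi$. Since $\delta\le L$, we obtain

$$
A(\lambda):=\int_0^{2\pi}|\hat\psi(\lambda\xi_\vartheta)|^2d\vartheta\le cL\min(\delta^2\lambda^{-1},\lambda^{-3}).
$$

If $g\mathcal X$ misses $S$, then $|\int\psi\circ g\,d\sigma|=\int\psi\ge cL\delta$. On the other hand, extend the average to all rigid motions, and use Plancherel's theorem in $b$ together with (3.7):

$$
\mathbb E\Big|\int\psi\circ g\,d\sigma\Big|^2\le c\int A(|\xi|)\,|\hat\sigma(\xi)|^2d\xi\le cLH^2\sum_{\lambda\in2^{\mathbb Z}}\min(\delta^2\lambda,\lambda^{-1})\le cL\delta H^2 .
$$

Chebyshev's inequality gives (3.6). $\square$

We now bound $w$ on $\Gamma$, using a length scale that varies with the point.

**Lemma 3.5.** *Use the inner rule and let $h$ be small. Let $Z\subset\Sigma$ and $L:Z\to[h^{2/3},h^{2/5}]$ be Borel and independent of $g$. Suppose that*

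$$
\int_{I(z,\ell)}(m+|F'''|)\,ds\le c_0\frac{h^2\ell}{L(z)^4}\qquad\text{for }z\in Z,\quad L(z)\le\ell\le h^{1/6}.\tag{3.9}
$$

*Put $\delta=h^2/L$ and $\mathcal E=\int_Z\delta\,d\mu$. Then there are random numbers $\Lambda(z)\ge1$ with $\mathbb E\,\Lambda(z)^{7/2}\le c$ such that*

$$
D(z):=\Lambda^3\delta+\Lambda L\,\|w\|_{H^2(Q(z,2\Lambda L))},\qquad Y:=\int_Z\Lambda^{7/2}\delta\,d\mu
$$

*have the following properties.*

(i) *$w(s,0)\le cD(z)$ for $s\in I(z,L(z))$.*

(ii) *Every active node in $Q(z,L(z))$ satisfies $0\le t\le cD(z)$.*

(iii) *$\int_ZD\,d\mu\le c\,(Y+e_hY^{1/2})$ and $\mathbb E\,Y\le c\,\mathcal E$.*

*The constants depend on $Z$ and $L$ only through $c_0$.*

*Proof.* Let $\Lambda(z)$ be the smallest $\lambda\in\{1,2,4,\dots\}$ for which both strips

$$
\{\lambda L<\pm(s-z)<2\lambda L,\quad0<t<\lambda^3\delta\}
$$

contain a node. This is certain once $\lambda^3\delta$ exceeds a fixed multiple of $h$. Hence $\Lambda\le c(L/h)^{1/3}$ and $\Lambda L\le ch^{1/5}$. By (3.6), $\Pr(\Lambda(z)>\lambda)\le c\lambda^{-4}$. This proves the moment bound and the bound on $\mathbb EY$.

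Let $(s^\pm,t^\pm)$ be nodes in the two strips for $\lambda=\Lambda$. The gradient of $f^h$ is bounded and $h^{7/4}\le\delta$. Thus (3.1), (2.5) and (3.9) give

$$
w(s^\pm,0)=F(s^\pm)-f^h(s^\pm,0)\le F(s^\pm)+c\,(t^\pm+h^{7/4})\le c\Lambda^3\delta .
$$

Now (i) follows from (3.2).

By Assumption 2 and the $C^1$ convergence of $w$, we have $\partial_tf^h\ge c_1>0$ in a fixed neighbourhood of $\Sigma$. For an active node $(s,t)\in Q(z,L)$, estimate (3.1) therefore gives

$$
w(s,0)\ge-f^h(s,0)\ge c_1t-ch^{7/4}.
$$

Together with (i), this proves (ii).

For (iii), let $T$ be the integral of the second term of $D$. By the Cauchy–Schwarz inequality and Fubini's theorem,

$$
T^2\le Y\,\|w\|^2_{H^2(\Omega)}\ \sup_s\sum_{\lambda=1,2,4,\dots}\lambda^{-3/2}\int_{Z_\lambda(s)}\frac{L^3}{h^2}\,d\mu,
$$

where $Z_\lambda(s)=\{z\in Z:\Lambda(z)=\lambda,\ |z-s|<2\lambda L(z)\}$. If this set is nonempty, choose a point $z^*$ in it such that $L\le2L(z^*)$ on the whole set. Then $Z_\lambda(s)\subset I(z^*,6\lambda L(z^*))$. By (3.9), its measure is at most $c\lambda h^2L(z^*)^{-3}$. The last integral is thus at most $c\lambda$, and the sum is bounded. Hence $T\le ce_hY^{1/2}$. $\square$

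For the lower bounds, call $Z$ a *regular set* if it is a finite union of disjoint compact sets $Z_i\subset\Sigma$ with the following properties:

- There are numbers $m_i>0$ with $m_i\le m\le2m_i$ on $Z_i$.
- Uniformly for $z\in Z$, as $\ell\to0$,

$$
\frac{\mu(I(z,\ell))}{2\ell}\to m(z),\qquad\frac1\ell\int_{I(z,\ell)}|F'''|\,ds\to0.
$$

By Proposition 2.1(a) and the theorems of Lebesgue and Egorov,

$$
\sup_{Z\text{ regular}}\int_Zm^{5/4}ds=\int_\Gamma m^{5/4}ds\in(0,\infty].\tag{3.10}
$$

**Lemma 3.6.** *Use either rule. Let $Z$ be regular, and let $\ell_i>0$ be sufficiently small, depending on $Z$. Let $Z_i^*$ be the set of $z\in Z_i$ for which $Q(z,\ell_i)$ contains no active node. Then, with $c$ independent of $Z$,*

$$
\sum_im_i\ell_i^3\,\mu(Z_i^*)\le c\,(e_h+h)^2 .
$$

*Proof.* Choose a maximal $\ell_i/2$-separated set $\{z_{ij}\}$ in $Z_i^*$. Take scaled cut-off functions $\zeta_{ij}\ge0$ that are supported in $Q(z_{ij},\ell_i)$ and equal $1$ on $\bar Q(z_{ij},\ell_i/2)$. The sets $Z_i$ have positive mutual distances, so the overlap of the supports is bounded by an absolute constant.

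Put $v=\sum_{i,j}m_i\ell_i^3\zeta_{ij}$ and $S=\int v\,d\mu$. The sum in the lemma is at most $S$. Since $\mu(I(z_{ij},\ell_i/2))\ge m_i\ell_i/2$,

$$
\|v\|_{H^2}^2\le c\sum_{i,j}m_i^2\ell_i^4\le cS .
$$

Finally $\int v\,d\bar\mu_h=0$, so (3.3) gives $S\le c(e_h+h)S^{1/2}$. $\square$

**Proof of Theorem 3.1.** *Upper bounds.* Active nodes lie in $K$, so $w=f-f^h\ge-ch^{7/4}$ on $\operatorname{supp}\bar\mu_h$. A point of $\operatorname{supp}\bar\mu\setminus\Gamma$ lies outside the collar, hence in a triangle whose vertices all belong to $\mathcal N_h$. At such a point $\bar y_h\le y_b+ch^2$, and so $w\le ch^{7/4}$. Thus (3.4) yields

$$
(1-\kappa)\alpha\,e_h^2\le\int_\Gamma w\,d\mu+ch^{7/4}.\tag{3.11}
$$

Define

$$
m^*(z)=1+\sup_{0<\ell\le|\Gamma|/2}\frac1\ell\int_{I(z,\ell)}(m+|F'''|)\,ds,\qquad L=\max\big(h^{1/2}(m^*)^{-1/4},\,h^{2/3}\big).
$$

Then (3.9) holds on $Z=\Sigma$. Indeed, where the first entry is the maximum, $h^2L^{-4}=m^*$. Elsewhere $h^2\ell L^{-4}=\ell/L\ge1$, and $m+|F'''|$ is integrable.

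By (3.11), Lemma 3.5 and Young's inequality, $e_h^2\le cY+ch^{7/4}$. Therefore

$$
\mathbb E\,e_h^2\le c\int_\Gamma\min\big(h^{3/2}(m^*)^{1/4},\,h^{4/3}\big)\,m\,ds+ch^{7/4}.
$$

Since $m^*<\infty$ a.e., dominated convergence shows that the right-hand side is $o(h^{4/3})$. If $m\in L^{5/4}$, then $m^*\in L^{5/4}$ by Proposition 2.1(b) and the Hardy–Littlewood maximal theorem. Hölder's inequality then gives $\mathbb E\,e_h^2\le ch^{3/2}$.

*Lower bounds.* Let $Z$ be regular with $\mu(Z)>0$. On $Z_i$ put $L=L_i:=h^{1/2}m_i^{-1/4}$. For $h$ small, depending on $Z$, Lemma 3.5 applies with $c_0=6$. Moreover,

$$
\delta=m_iL_i^3\ \text{ on }Z_i,\qquad\mathcal E\ge2^{-1/4}h^{3/2}\int_Zm^{5/4}ds .
$$

The constants up to (3.12) are independent of $Z$.

For small $\varepsilon>0$, let $\mathcal B$ be the event $e_h+h\le\varepsilon\mathcal E^{1/2}$. Apply Lemma 3.6 with $\ell_i=\varrho L_i$, where $\varrho\le1$, and put $Z^*=\bigcup_iZ_i^*$. On $\mathcal B$ we obtain

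$$
\int_{Z^*}\delta\,d\mu\le c_2\varepsilon^2\varrho^{-3}\mathcal E=\tfrac12\mathcal E\qquad\text{for the choice }\varrho=(2c_2\varepsilon^2)^{1/3}.
$$

Let $z\in Z\setminus Z^*$. By Lemma 3.5(ii), either $D(z)>\varrho^{-1/2}\delta(z)$, or there is a node in

$$
\{|s-z|<\varrho L,\quad0\le t\le c\varrho^{-1/2}\delta\}.
$$

By (3.5), the second alternative has probability at most $c\varrho^{1/2}$. Since $e_h^2\le\mathcal E$ on $\mathcal B$, Lemma 3.5(iii) gives

$$
\tfrac12\mathcal E\Pr(\mathcal B)\le\mathbb E\Big[1_{\mathcal B}\int_{Z\setminus Z^*}\delta\,d\mu\Big]\le\varrho^{1/2}\,\mathbb E\Big[1_{\mathcal B}\int_ZD\,d\mu\Big]+c\varrho^{1/2}\mathcal E\le c\varrho^{1/2}\mathcal E .
$$

Hence

$$
\Pr\big(e_h+h\le\varepsilon\mathcal E^{1/2}\big)\le c\,\varepsilon^{1/3}.\tag{3.12}
$$

After enlarging $c$, this holds for all $\varepsilon>0$. Fixing one set $Z$ gives the probability bound in (a).

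Now fix $\varepsilon$ so that the right-hand side of (3.12) equals $1/2$. Then $\mathbb E(e_h+h)^2\ge\varepsilon^2\mathcal E/2$. Let $h\to0$ and then use (3.10):

$$
\liminf_{h\to0}h^{-3/2}\,\mathbb E\,e_h^2\ge c\int_\Gamma m^{5/4}ds .
$$

This proves (c) and the remaining lower bounds.

Finally, let $m\in L^{5/4}$ and $0<\varepsilon<1/4$. By Markov's inequality and (a), the probability that $e_h\notin[h^{3/4+\varepsilon},h^{3/4-\varepsilon}]$ is at most $ch^{\varepsilon/3}$. The Borel–Cantelli lemma completes (b). $\square$

**Proof of Theorem 3.2.** The functions $f$ and $f^h$ are uniformly Lipschitz near $K$. Together with (3.1), this gives $w\le ch$ on $\operatorname{supp}\bar\mu$ and $w\ge-ch$ on $\operatorname{supp}\bar\mu_h$. By (3.4), $e_h^2\le ch$.

For the lower bound, divide $(0,1)^2$ into squares of side $h=1/N$ and cut each along a diagonal. Put $H=h\lceil h^{-1/3}\rceil$. Call $x\in H\mathbb Z^2$ a *centre* if $x+[-3h,3h]^2\subset\Omega$. In each such square, delete the mesh and join the centre to the 24 boundary nodes. The resulting family is quasi-uniform, and Lemma 3.4 applies to the set of centres.

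After the displacement, two facts hold. Every centre with $-3h<t<-2h$ belongs to $\mathcal N_h$. Every node of $\mathcal N_h$ with $t<-\sqrt2h$ lies within $ch$ of a centre and of $\Gamma$.

Fix a regular set $Z=Z_1$ with $\mu(Z)>0$, and numbers $\lambda\ge1\ge\varrho>0$. Let $h$ be small, depending on these choices, and put $L=h^{1/3}$. Then $Lh$ is comparable to $H^2$. Lemma 3.6 with $\ell_1=\varrho L$ gives

$$
\mu(Z^*)\le c\varrho^{-3}(e_h+h)^2/h .
$$

Call $z\in Z$ *good* if both of the following hold:

- Each strip $\{\lambda L<\pm(s-z)<2\lambda L,\ -3h<t<-2h\}$ contains a centre $(s^\pm,t^\pm)$.
- No node of $\mathcal N_h\cap Q(z,\varrho L)$ has $t<-\sqrt2h$.

By Lemma 3.4, $z$ fails to be good with probability at most $c(\lambda^{-1}+\varrho)$.

Suppose that $z$ is good and $z\notin Z^*$. Then $Q(z,\varrho L)$ contains an active node $(s,t)$ with $t\ge-\sqrt2h$. Put $\beta=\partial_tf(z,0)\ge c>0$. On $Q(z,2\lambda L)$ we have $0.9\beta\le\partial_tf^h\le1.1\beta$. By (2.5) and the regularity of $Z$, we have $F=o(h)$ on $I(z,2\lambda L)$, uniformly in $z$. Therefore (3.1) gives

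$$
w(s^\pm,0)\le-1.8\,\beta h+o(h),\qquad w(s,0)\ge-1.6\,\beta h-o(h).
$$

By (3.2), $\|w\|_{H^2(Q(z,2\lambda L))}\ge ch/(\lambda L)$. On the other hand, $m$ is bounded on $Z$, so

$$
\int_Z\|w\|^2_{H^2(Q(z,2\lambda L))}\,d\mu(z)\le c\lambda L\,e_h^2 .
$$

The good points outside $Z^*$ thus have measure at most $c\lambda^3e_h^2/h$. Adding the three contributions and taking means, we find

$$
\mu(Z)\le c\,(\lambda^{-1}+\varrho)+c\,(\lambda^3+\varrho^{-3})\,h^{-1}\,\mathbb E(e_h+h)^2,
$$

with $c$ independent of $\lambda$ and $\varrho$. Choose them so that the first term is at most $\mu(Z)/2$. Then $\mathbb E\,e_h^2\ge ch$ for small $h$. $\square$

**Remark 1.** The loss can be repaired by adding boundary points, in the spirit of [16]. Supplement the inner rule by constraints at points of $\Gamma$ with spacing $h$. The proofs of Lemmas 2.2 and 3.3 are unchanged. Since $f^h$ is bounded in $C^{1,1-\varepsilon}(\bar\Omega_0)$, we get $f^h\ge-c_\varepsilon h^{2-\varepsilon}$ on all of $\Gamma$. Then (3.4) gives $e_h\le c_\varepsilon h^{1-\varepsilon}$ for every $g$.

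**Remark 2.** Our lower bounds hold in the mean or for most displacements. They do not exclude faster convergence on individual meshes fitted to $\Gamma$. We also leave open the exact order of the outer rule on the unmodified uniform mesh.

## 4 Examples

Let $\phi(0)=0$. Choose $\psi\in C_c^\infty(\Omega)$ with $\psi=t$ in the collar and $\psi>0$ in the interior of $K$. Suppose that $\Theta\in W^{2,\infty}(\Omega)$ has compact support in the open collar and satisfies

$$
|\nabla\Theta|\le\tfrac12,\qquad\Theta\ge0\ \text{ on }\Gamma,\qquad\Delta^2\Theta-\nu\in L^\infty(\Omega),
$$

where $\nu\ne0$ is a finite nonnegative measure on $\Gamma\cap\{\Theta=0\}$. Put

$$
y_b=0,\qquad\bar y=-\varepsilon(\psi+\Theta),\qquad\bar u=-\Delta\bar y+\phi(\bar y),\qquad\bar p=-\alpha\bar u,\qquad\bar\mu=\alpha\varepsilon\nu .
$$

Then $y_0:=\bar y+\bar\mu+\Delta\bar p-\phi'(\bar y)\bar p$ is bounded, and (2.2) holds. Moreover, $\|\bar p\|_{L^\infty}=O(\varepsilon)$, and $\partial_tf\ge\varepsilon/2$ in the collar. Hence Assumptions 1 and 2 hold for small $\varepsilon>0$.

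**Example 1.** For any $K$, take $\Theta=\zeta(t)|t|^3$, where $\zeta$ is a small positive multiple of a cut-off function equal to $1$ near $0$. Then $\nu=12\zeta(0)\,ds$. By Theorem 3.1(b), the inner rule has exact order $3/4$ in the mean for every quasi-uniform family.

**Example 2.** Suppose that $\Gamma$ contains a straight segment, so that $(s,t)$ are Cartesian coordinates near it. Let $\nu_a$ be the arcsine probability measure on $[-a,a]\times\{0\}$. Its potential $\int\ln|x-x'|\,d\nu_a(x')$ equals $\ln(a/2)$ on that segment and is larger elsewhere. Put

$$
W_a=\frac1{8\pi}\big(|x|^2\ln|x|\big)*\nu_a,\qquad P_a=W_a-W_a(0)-\tfrac12s^2\,\partial_s^2W_a(0).
$$

Then $\Delta^2P_a=\nu_a$, and $P_a(s,0)\ge0$ with equality for $|s|\le a$.

Choose disjoint discs in the flat part of the collar, centred at points $z_j\in\Gamma$. Take cut-off functions $\zeta_j\ge0$ supported in these discs and equal to $1$ near $z_j$. For small $a_j$, put $\Theta_j=\zeta_jP_{a_j}(\cdot-z_j)$, and let $\nu^j$ be the corresponding translate of $\nu_{a_j}$. Then

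$$
\|\Theta_j\|_{W^{2,\infty}}+\|\Delta^2\Theta_j-\nu^j\|_{L^\infty}\le C_j|\ln a_j|,
$$

with $C_j\ge1$ independent of $a_j$. Choose the $a_j$ so that $\sum_jC_j/|\ln a_j|\le1/4$. Then $\Theta=\sum_j|\ln a_j|^{-2}\Theta_j$ has the required properties, and

$$
\mu(I(z_j,a_j))\ge c\,|\ln a_j|^{-2}.
$$

We claim that, for the inner rule and along a sequence $h\to0$,

$$
(\mathbb E\,e_h^2)^{1/2}\ge c\,h^{2/3}|\ln h|^{-2}.\tag{4.1}
$$

Apply Lemma 3.5 with $Z=\Sigma$ and $L=h^{2/3}$, so that $\delta=L^2$. We may assume $\mathbb E\,e_h^2\le L^2$, since otherwise (4.1) is clear. Then $\mathbb E\,D(z_j)\le c\delta$. By Lemma 3.5(ii), Markov's inequality and (3.5), the square $Q(z_j,\varrho L)$ contains an active node with probability at most $c\varrho^{1/2}$.

Fix $\varrho$ so that this is at most $1/2$, and choose $h$ with $\varrho L=2a_j$. If the square contains no active node, then (3.3), applied to a cut-off function, gives

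$$
\mu(I(z_j,a_j))\le c\,(e_h+h)/L .
$$

This proves (4.1). Thus case (c) of Theorem 3.1 occurs, and the exponent $4/3$ in part (a) cannot be increased.
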